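\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb R}}\def\HH{{\mathbb H}}\def\E{{\mathbb E}}\def\P{{\mathbb P}}
\def\calE{{\cal E}}\def\calL{{\cal L}}\def\calS{{\cal S}}\def\calV{{\cal V}}
\def\bT{\boldsymbol{T}}\def\bG{\boldsymbol{G}}\def\bW{\boldsymbol{W}}
\def\bX{\boldsymbol{X}}\def\bY{\boldsymbol{Y}}\def\bZ{\boldsymbol{Z}}
\def\bDelta{\boldsymbol{\Delta}}
\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}\def\by{\boldsymbol{y}}\def\bz{\boldsymbol{z}}
\def\HS{{\rm HS}}\def\polylog{{\rm polylog}}
\def\tr{\mathop{\rm tr}}\def\re{\mathop{\rm Re}}
\newcommand{\pf}[1]{\noindent{\sc Proof of #1.}}
\def\qed{\hfill$\square$\vskip 12pt}

\begin{document}

\title{On the Exact Sample Size for Tensor Completion\\ via Nuclear Norm Minimization at Large Rank}
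\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known sample size requirement for completing a third order tensor by nuclear norm minimization contains a term $r^2d$, which can far exceed the number of parameters. We ask what this term counts. For randomly oriented tensors, we show that recovery has a sharp threshold at the codimension of the subdifferential of the nuclear norm, provided that this codimension is large in an explicit sense. In particular, the term $r^2d$ is attained with constant one. We also find the exponent of the sample size for a class of bi-orthogonal tensors, where it is fractional. It follows that matricization can be polynomially better than the tensor nuclear norm. The proofs rest on a random elimination scheme that builds an exact dual certificate from $1+\epsilon$ times as many entries as there are equations.
\end{abstract}

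\section{Introduction}

Let $\bT\in\R^{d_1\times d_2\times d_3}$ be a nonzero tensor with Tucker ranks $r_1,r_2,r_3$, and write $d=d_1+d_2+d_3$ and $N=d_1d_2d_3$. Suppose that $\bT$ is observed on a uniformly sampled set $\Omega$ of $n$ entries. One way to fill in the rest is matricization, which minimizes the matrix nuclear norm of an unfolding $X^{(j)}$, or the sum of the three. See, e.g., Gandy, Recht and Yamada (2011). Yuan and Zhang (2016) proposed instead to solve
\begin{equation}\label{nnm}
\min_{\bX}\|\bX\|_*\qquad\hbox{subject to }\ \bX(\omega)=\bT(\omega)\quad\forall\omega\in\Omega .
\end{equation}
Here $\|\cdot\|_*$ is dual to the spectral norm $\|\bX\|$, the maximum of $\bX(\bx,\by,\bz):=\langle\bX,\bx\otimes\by\otimes\bz\rangle$ over unit vectors. They proved that (\ref{nnm}) recovers an incoherent tensor when
\begin{equation}\label{yz}
n\ge\big(\sqrt{\bar rN}+\bar r^2d\big)\,\polylog(d),\qquad \bar r^2d:=d_1r_2r_3+r_1d_2r_3+r_1r_2d_3 .
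\end{equation}
For small ranks this is a large gain over matricization.

We are concerned with the second term of (\ref{yz}), which takes over as the ranks grow. It is not a count of parameters, since a tensor with Tucker ranks $(r,r,r)$ has fewer than $r^3+rd$ of them. It enters the proof as the dimension of a subspace on which the dual certificate is prescribed. Does it count something intrinsic to (\ref{nnm}), and can it make (\ref{nnm}) worse than matricization?

Later work does not settle this. Yuan and Zhang (2017) changed the norm to improve the first term for higher order tensors, and the second term remains in their bound. Potechin and Steurer (2017) and Kivva and Potechin (2020) obtained sample sizes $rd^{3/2}\polylog(d)$ in polynomial time for tensors with $r$ orthogonal or random components. Guan, Jiang and Li (2025) found further subgradients of the nuclear norm. We are not aware of a published lower bound that matches the second term.

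Let $D(\bT)$ be the codimension of the subdifferential of $\|\cdot\|_*$ at $\bT$. It is at most $\bar r^2d$. We show that if $\bT$ is randomly oriented and $D(\bT)$ dominates an explicit error term, then (\ref{nnm}) fails for $n\le(1-\epsilon)D(\bT)$ and succeeds for $n\ge(1+\epsilon)D(\bT)$. For some tensors with Tucker ranks $(r,r,r)$ the threshold is $r^2d-2r^3$, and almost every core of that size needs $r^2d/10$ entries. We also treat bi-orthogonal tensors, for which $D(\bT)$ may be small while nearly parallel factors make the subdifferential thin.

The consequences are easiest to see when $d_1=d_2=d_3=r_2=r_3$ and $r_1$ is fixed. The first unfolding is then completed from $d^2\polylog(d)$ entries, whereas (\ref{nnm}) behaves as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Tensor & Sample size for (\ref{nnm})\\
\hline
a vector times a matrix, $r_1=1$ & $(1/2+o(1))N$\\
bi-orthogonal with random directions, $r_1=k\ge2$ & $d^{\,2+2/(k+1)+o(1)}$\\
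quaternion multiplication, $r_1=4$ & all $N$ entries\\
\hline
\end{tabular}
\end{center}

The main difficulty is that a certificate must satisfy $D(\bT)$ equations with barely more unknowns, and still have a controlled spectral norm. Golfing schemes, and the general bounds for random subdictionaries (Tropp, 2008), lose a logarithm. Limit laws for random subframes (Kunisky, 2023) do not give exact solvability. The sharp norm bounds of Lucca and Pesenti (2026) and Zhou and Zhu (2026) concern sampled tensors with prescribed weights, while our weights depend on all of $\Omega$. We therefore delete entries one at a time and repair the certificate after each deletion, in such a way that it is a martingale.

Section \ref{sec:sub} collects the algebraic facts. Section \ref{sec:main} states the results and reduces them to two probabilistic lemmas, which are proved in Sections \ref{sec:rot} and \ref{sec:elim}. Section \ref{sec:disc} describes what remains open.

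\section{Subdifferential of Tensor Nuclear Norm}\label{sec:sub}

We write $\|\cdot\|_{\HS}$ for the Hilbert-Schmidt norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Let $\calL_j$ be the span of the mode-$j$ fibers of $\bT$, so that $r_j=\dim\calL_j$, and let $r_*=\max_jr_j$. Put
$$
\calS(\bT)=\R^{d_1}\otimes\calL_2\otimes\calL_3+\calL_1\otimes\R^{d_2}\otimes\calL_3+\calL_1\otimes\calL_2\otimes\R^{d_3}.
$$
This is the range of the projection ${\cal Q}_{\bT}$ of Yuan and Zhang (2016). Its dimension is $\bar r^2d-2r_1r_2r_3$.

\subsection{Codimension}

The subdifferential at $\bT$ is $\partial(\bT)=\{\bG:\|\bG\|\le1,\ \langle\bG,\bT\rangle=\|\bT\|_*\}$. By the optimality condition for convex programs, $\bT$ solves (\ref{nnm}) if and only if some $\bG\in\partial(\bT)$ is supported on $\Omega$. Define
$$
\calE(\bT)=\big\{\bDelta:\ \langle\bG,\bDelta\rangle\hbox{ is the same for all }\bG\in\partial(\bT)\big\},\qquad D(\bT)=\dim\calE(\bT).
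$$
Call $(\calV,\bW,\kappa)$ \emph{admissible} if $\calV$ is a subspace of $\calS(\bT)$, $\kappa>0$, and
$$
\bW+\bZ\in\partial(\bT)\qquad\hbox{whenever }\ \bZ\perp\calV\ \hbox{ and }\ \|\bZ\|\le\kappa .
$$
Lemma 1 of Yuan and Zhang (2016) implies that $(\calS(\bT),\bW,1/2)$ is admissible for some $\bW\in\calL_1\otimes\calL_2\otimes\calL_3$. Hence $\calE(\bT)\subseteq\calS(\bT)$. For any $\bW$ in the relative interior of $\partial(\bT)$, the triple $(\calE(\bT),\bW,\kappa)$ is then admissible for some $\kappa$.

Since the nuclear norm ball is the convex hull of the unit rank-one tensors, we can write
\begin{equation}\label{mix}
\bT=\|\bT\|_*\,\E(\bu\otimes\bv\otimes\bw)
\end{equation}
for a random triple of unit vectors. The first claim below is the usual first order condition; compare Friedland and Lim (2018, Lemma 4.1).

\begin{lemma}\label{lm:atoms}
Let $(\bu,\bv,\bw)$ be in the support of a distribution satisfying (\ref{mix}). Then $\bG(\cdot,\bv,\bw)=\bu$ for every $\bG\in\partial(\bT)$, so that $\R^{d_1}\otimes\bv\otimes\bw\subseteq\calE(\bT)$, and likewise in the other modes. Moreover, $D(\bT)\ge R\max_jd_j$, where $R$ is the least number of rank-one tensors with sum $\bT$.
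\end{lemma}

\pf{Lemma \ref{lm:atoms}}
The continuous function $\bG(\bu,\bv,\bw)$ is at most one and has mean one, so it equals one on the support. As $\|\bG(\cdot,\bv,\bw)\|\le1$, this vector must be $\bu$. Let ${\cal M}$ be the span of the matrices $\bv\otimes\bw$ over the support. Then $\bT\in\R^{d_1}\otimes{\cal M}\subseteq\calE(\bT)$. Since ${\cal M}$ has a basis of rank-one matrices, $R\le\dim{\cal M}$. The other modes are the same.\qed

\subsection{Bi-orthogonal Tensors}

We shall call a tensor bi-orthogonal if it has the form
\begin{equation}\label{bi}
\bT=\sum_{i=1}^r\lambda_i\,\bu_i\otimes\bv_i\otimes\bw_i,
\end{equation}
where $\lambda_i>0$, the $\bv_i$ are orthonormal, the $\bw_i$ are orthonormal, and the $\bu_i$ are arbitrary unit vectors. Up to the order of the modes, such tensors belong to the class in Lemma 3 of Yuan and Zhang (2016). Here $r_2=r_3=r$, and $r_1$ is the dimension spanned by the $\bu_i$.

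Put $\bW=\sum_i\bu_i\otimes\bv_i\otimes\bw_i$ and $\vartheta_{ij}=(1-|\bu_i^\top\bu_j|)^{1/2}$. With $\sigma_{ij}\in\{\pm1\}$ the sign of $\bu_i^\top\bu_j$, define the orthonormal matrices
$$
B_{ii}=\bv_i\otimes\bw_i,\qquad B_{ij}=(\bv_i\otimes\bw_j+\sigma_{ij}\bv_j\otimes\bw_i)/\sqrt2\quad(i<j),
$$
and the subspaces
$$
\calV_\tau=\R^{d_1}\otimes{\rm span}\{B_{ij}:\vartheta_{ij}\le\tau\}+\calL_1\otimes\R^{d_2}\otimes\calL_3+\calL_1\otimes\calL_2\otimes\R^{d_3}.
$$

\begin{lemma}\label{lm:bi}
Let $\bT$ be as in (\ref{bi}).
\begin{enumerate}
\item[(i)] Every $\bG\in\partial(\bT)$ satisfies $\langle\bG,\bW\rangle=r$, and $\|\bG(\cdot,B_{ij})\|\le\vartheta_{ij}$ for $i<j$.
\item[(ii)] For $0<\tau\le1/2$, the triple $(\calV_\tau,\bW,\tau/10)$ is admissible.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lm:bi}}
By the Cauchy-Schwarz inequality $\|\bW\|\le1$, and $\langle\bW,\bT\rangle=\sum_i\lambda_i\ge\|\bT\|_*$. Thus $\bW\in\partial(\bT)$ and (\ref{bi}) is of the form (\ref{mix}). Lemma \ref{lm:atoms} gives $\bG(\cdot,\bv_i,\bw_i)=\bu_i$, whence $\langle\bG,\bW\rangle=r$.

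Replacing $(\bu_j,\bw_j)$ by $(-\bu_j,-\bw_j)$ leaves $\bT$ and $\bW$ unchanged and alters each $B_{ij}$ at most by a sign. In (i) we may therefore take $\sigma_{ij}=1$. The two vectors
$$
\bG\Big(\cdot,\frac{\bv_i\pm\bv_j}{\sqrt2},\frac{\bw_i\pm\bw_j}{\sqrt2}\Big)=\frac{\bu_i+\bu_j}2\pm\frac{\bG(\cdot,B_{ij})}{\sqrt2}
$$
have length at most one. Averaging their squared lengths proves (i).

For (ii), let $\bZ\perp\calV_\tau$ with $\|\bZ\|\le\tau/10$. Since $\bT\in\calV_\tau$, it suffices to show $\|\bW+\bZ\|\le1$. Fix unit vectors $\bx,\by,\bz$, and let $\bx_\perp,\by_\perp,\bz_\perp$ be their components orthogonal to $\calL_1,\calL_2,\calL_3$. Choose the signs so that $c_i=\bu_i^\top\bx\ge0$, and write $y_i=\bv_i^\top\by$ and $z_i=\bw_i^\top\bz$. Then
$$
\Gamma^2:=2-2\bW(\bx,\by,\bz)=\|\by_\perp\|^2+\|\bz_\perp\|^2+\sum_{i=1}^r\big\{(1-c_i)(y_i^2+z_i^2)+c_i(y_i-z_i)^2\big\}.
$$
As $\|\bx_\perp\|^2\le1-c_i^2\le2(1-c_i)$ for every $i$, we have $\|\bx_\perp\|\le\Gamma$.

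Let $J=\{i:1-c_i\le\tau^2/4\}$, $\by_0=\sum_{i\in J}y_i\bv_i$ and $\bz_0=\sum_{i\in J}y_i\bw_i$. The expression for $\Gamma^2$ shows that $\|\by-\by_0\|$ and $\|\bz-\bz_0\|$ are at most $2\Gamma/\tau$. For $i,j\in J$ the triangle inequality gives $1-\bu_i^\top\bu_j\le\tau^2$, so $\sigma_{ij}=1$ and $\vartheta_{ij}\le\tau$. Hence $\bZ(\cdot,\by_0,\bz_0)=0$, and
$$
\bZ(\bx,\by,\bz)=\bZ(\bx-\bx_\perp,\by_\perp,\bz_\perp)+\bZ(\bx_\perp,\by-\by_0,\bz)+\bZ(\bx_\perp,\by_0,\bz-\bz_0).
$$
This is at most $\|\bZ\|\Gamma^2(1+4/\tau)\le\Gamma^2/2=1-\bW(\bx,\by,\bz)$.\qed

\subsection{Quaternion Tensors}

We next show that $\calE(\bT)$ can be all of $\calS(\bT)$. Regard quaternion matrices as real vectors, with inner product $\re\tr(A^*A')$. The \emph{quaternion tensor} of size $(s_1,s_2,s_3)$ is the real trilinear form
$$
\bT(A,B,C)=\re\tr(ABC),\qquad A\in\HH^{s_1\times s_2},\ B\in\HH^{s_2\times s_3},\ C\in\HH^{s_3\times s_1},
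$$
padded with zeros to size $d_1\times d_2\times d_3$. The nuclear norm of the ordinary matrix multiplication tensor was computed by Derksen (2016).

\begin{lemma}\label{lm:quat}
The quaternion tensor has Tucker ranks $(4s_1s_2,4s_2s_3,4s_3s_1)$ and $\|\bT\|_{\HS}^2=16s_1s_2s_3$. Moreover, $\calE(\bT)=\calS(\bT)$, and $(\calS(\bT),\bT,1/2)$ is admissible.
\end{lemma}

\pf{Lemma \ref{lm:quat}}
The form is nondegenerate in each argument and has $16s_1s_2s_3$ nonzero coefficients, all $\pm1$. This gives the ranks and the norm. Also $\|\bT\|\le1$, because $\sum_{i,j,k}|A_{ij}||B_{jk}||C_{ki}|\le\|A\|_{\HS}\|B\|_{\HS}\|C\|_{\HS}$.

Let $a,b,c$ be independent uniform unit vectors in $\HH^{s_1},\HH^{s_2},\HH^{s_3}$. Averaging over $b$ and $c$, and then over $a$, gives
$$
\E\big[\re(a^*Ab)\re(b^*Bc)\re(c^*Ca)\big]=\frac{\E\re(a^*ABCa)}{16s_2s_3}=\frac{\re\tr(ABC)}{16s_1s_2s_3}.
$$
That is, $\bT=\|\bT\|_{\HS}^2\,\E(ab^*\otimes bc^*\otimes ca^*)$. It follows that $\|\bT\|_*=\|\bT\|_{\HS}^2$, that $\bT\in\partial(\bT)$, and that (\ref{mix}) holds.

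By Lemma \ref{lm:atoms} and cyclic symmetry, $\calE(\bT)=\calS(\bT)$ will follow if the matrices $bc^*\otimes ca^*$ span $\calL_2\otimes\calL_3$. Let $F$ be a real bilinear form vanishing on all of them. Fix $a,b$ and put $f(c,c')=F(bc^*,c'a^*)$. Replacing $a$ by $a\bar q$ shows that $f(c,cq)=0$ for all $q\in\HH$. By polarization, $f$ is antisymmetric and $f(c,c'q)=f(cq,c')$. With the imaginary units ${\rm i},{\rm j}$,
$$
f(c,c'{\rm ij})=f(c\,{\rm j},c'{\rm i})=f(c\,{\rm ji},c')=-f(c\,{\rm ij},c')=-f(c,c'{\rm ij}).
$$
Thus $f=0$ for all $a,b$, and so $F=0$. Finally, all subgradients now have the same projection on $\calS(\bT)$, so the only one in $\calL_1\otimes\calL_2\otimes\calL_3$ is $\bT$. This gives the last claim.\qed

\section{Exact Tensor Recovery}\label{sec:main}

We use the tensor version of the random orthogonal model of Cand\`es and Recht (2009). A tensor is \emph{randomly oriented} if $\bT=(O_1\otimes O_2\otimes O_3)\bT_0$, where $\bT_0\ne0$ is arbitrary and the $O_j$ are Haar orthogonal matrices, independent of each other and of $\Omega$. Subspaces and subgradients are always chosen for $\bT_0$ and then rotated with it.

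We say that (\ref{nnm}) \emph{succeeds} if $\bT$ is its only solution, and \emph{fails} if $\bT$ is not a solution. ``With high probability'' means with probability tending to one as $d\to\infty$. Constants $C$ may depend on the parameters that are declared fixed.

\begin{theorem}\label{th:main}
Fix $\epsilon\in(0,1)$ and $\delta>0$, and let $\bT$ be randomly oriented.
\begin{enumerate}
\item[(i)] If $D(\bT)\ge r_*d^{1+\delta}$ and $n\le(1-\epsilon)D(\bT)$, then (\ref{nnm}) fails with high probability.
\item[(ii)] Let $(\calV,\bW,\kappa)$ be admissible and $\chi=\|\bW\|_{\HS}/\kappa$. If $n\ge(1+\epsilon)\dim\calV$ and
\begin{equation}\label{err}
n\ge d^{\delta}\big(\chi\sqrt N+\chi^2d+r_*d\big),
\end{equation}
then (\ref{nnm}) succeeds with high probability.
\end{enumerate}
\end{theorem}

Call $n_*$ a \emph{sharp threshold} if, for every fixed $\epsilon$, with high probability (\ref{nnm}) fails for $n\le(1-\epsilon)n_*$ and succeeds for $n\ge(1+\epsilon)n_*$. With $\calV=\calE(\bT)$, the theorem says that $D(\bT)$ is a sharp threshold whenever it exceeds the right-hand side of (\ref{err}). With $\calV=\calS(\bT)$, it replaces the logarithmic factor on $\bar r^2d$ in (\ref{yz}) by $1+\epsilon$, subject to (\ref{err}).

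\begin{corollary}\label{co:sharp}
Fix $\delta>0$ and let $\bT$ be randomly oriented.
\begin{enumerate}
\item[(i)] If $\bT_0$ is the quaternion tensor of size $(s,s,s)$ and $r=4s^2\ge d^{2/5+\delta}$, then $r^2d-2r^3$ is a sharp threshold.
\item[(ii)] If $d_1\ge\max(d_2,d_3)$ and $\bT_0=\bu\otimes M$ for any matrix $M$ of rank $r\ge d^{1/3+\delta}$, then $d_1r^2/2$ is a sharp threshold.
\item[(iii)] If $r\ge d^\delta$, then for Lebesgue almost every $\bT_0\in\R^{r\times r\times r}$, padded with zeros, (\ref{nnm}) fails with high probability when $n\le r^2d/10$.
\end{enumerate}
\end{corollary}

For a bi-orthogonal tensor, a small $\vartheta_{ij}$ in Lemma \ref{lm:bi} acts almost like $d_1$ further equations. The number of pairs that matter turns out to be
$$
m(\bT)=\max\big\{m:\ \hbox{at least $m$ pairs $i\le j$ satisfy }\vartheta_{ij}^2\le r/m\big\},
$$
an integer between $r$ and $r(r+1)/2$.

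\begin{theorem}\label{th:bi}
Fix $\delta>0$. Let $\bT$ be randomly oriented and of the form (\ref{bi}), with $d_1\ge\max(d_2,d_3)$ and $m=m(\bT)$. With high probability, (\ref{nnm}) fails if $n\le d^{-\delta}md$, and succeeds if $n\ge d^\delta(md+r_1rd+d_2d_3)$.
\end{theorem}

\begin{corollary}\label{co:mat}
Fix $k\ge1$ and $\delta>0$. Let $\bT$ be randomly oriented, with $r_1=k$ and $d_1\ge\max(d_2,d_3)$. The following hold with high probability.
\begin{enumerate}
\item[(i)] If $\bT$ is of the form (\ref{bi}), then (\ref{nnm}) fails for $n\le r^{1+2/(k+1)}d^{1-\delta}$. If the $\bu_i$ are independent and uniform on the unit sphere of a $k$ dimensional subspace, it succeeds for $n\ge d^\delta(r^{1+2/(k+1)}d+d_2d_3)$.
\item[(ii)] If $\bT_0$ is the quaternion tensor of size $(1,1,s)$ and $d_2=d_3=4s$, then (\ref{nnm}) fails for every $\Omega$ that misses an entry.
\item[(iii)] Minimizing $\|X^{(1)}\|_*$ recovers $\bT$ for $n\ge(d_1+d_2d_3)\polylog(d)$. If $\bT$ is of the form (\ref{bi}), minimizing $\sum_j\|X^{(j)}\|_*$ recovers it for $n\ge r(d_1+d_2d_3)\polylog(d)$.
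\end{enumerate}
\end{corollary}

Thus when $d_1\ge d_2d_3$ and $r$ is a power of $d$, even the sum of the three matrix norms is polynomially better than (\ref{nnm}), for every bi-orthogonal $\bT_0$ with fixed $r_1$.

\subsection{Constructing a Dual Certificate}

View the orthogonal projection $Q$ onto a subspace $\calV$ of tensors as an $N\times N$ matrix, and put
$$
\theta=\dim\calV/N,\qquad\eta(\calV)=\|Q-\theta I\|_{\max},\qquad p=n/N .
$$
In the proofs of the theorems, the random orientation is used only through the next lemma.

\begin{lemma}\label{lm:rot}
Fix $\delta>0$. Let a tensor $\bW$ and a subspace $\calV\subseteq\calS(\bT)$ be rotated with $\bT$, and let $\bar\theta\ge\max(\theta,r_*d^{1+\delta}/N)$. With high probability,
$$
\|\bW\|_{\max}^2\le C(\log d)^3\|\bW\|_{\HS}^2/N\qquad{\rm and}\qquad\eta(\calV)\le d^{-\delta/3}\bar\theta .
$$
\end{lemma}

The second lemma holds for arbitrary deterministic subspaces.

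\begin{lemma}\label{lm:interp}
Fix $\epsilon\in(0,1)$ and $c,\gamma>0$. Let $\calV$ and $\bW\ne0$ be deterministic.
\begin{enumerate}
\item[(i)] Suppose that $\dim\calV\ge d$, $\eta(\calV)\le d^{-c}\theta$ and $n\le(1-\epsilon)\dim\calV$. With high probability, no nonzero tensor supported on $\Omega$ is orthogonal to $\calV$, and there is $\bY\in\calV$ such that $\bW+\bY$ vanishes on $\Omega$ and $\|\bW+\bY\|_{\max}\le d^\gamma\|\bW\|_{\max}$.
\item[(ii)] Suppose that $n\ge d$, $\eta(\calV)\le d^{-c}p$ and $n\ge(1+\epsilon)\dim\calV$. With high probability, no nonzero element of $\calV$ vanishes on $\Omega$, and there is $\bZ\perp\calV$ such that $\bW+\bZ$ is supported on $\Omega$ and
$$
\|\bZ\|\le d^\gamma\|\bW\|_{\max}\big(1/p+\sqrt{d/p}\big).
$$
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}

For (i), take any $\bW\in\partial(\bT)$ and let $\calV=\calE(\bT)\cap\bW^\perp$. Then $\dim\calV\ge D(\bT)-1$, and every subgradient is nonzero and orthogonal to $\calV$. Apply Lemma \ref{lm:rot} with $\bar\theta=\theta$ and $\delta/2$, and then Lemma \ref{lm:interp}(i) with $\epsilon/2$, conditionally on the orientation. With high probability no subgradient is supported on $\Omega$.

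For (ii), apply Lemma \ref{lm:rot} with $\bar\theta=p$ and Lemma \ref{lm:interp}(ii) with $\gamma=\delta/3$. We obtain $\bG=\bW+\bZ$ supported on $\Omega$, with $\bZ\perp\calV$ and, by (\ref{err}),
$$
\|\bZ\|\le Cd^{\delta/3}(\log d)^{3/2}\kappa\big(\chi\sqrt N/n+\chi\sqrt{d/n}\big)<\kappa .
$$
Let $\bDelta\ne0$ vanish on $\Omega$. Then $\bDelta\notin\calV$, so its projection $\bDelta'$ on $\calV^\perp$ is nonzero. For small $t>0$ we have $\bG+t\bDelta'\in\partial(\bT)$, and therefore
$$
\|\bT+\bDelta\|_*-\|\bT\|_*\ge\langle\bG+t\bDelta',\bDelta\rangle=t\|\bDelta'\|_{\HS}^2>0.\eqno\square
$$

\subsection{Proof of Theorem \ref{th:bi}}

Here $r_*=r$, $\|\bW\|_{\HS}^2=r$ and $d\le3d_1$. Let $\tau^2=r/(4m)$. Since $\tau^2\le r/(m+1)$, at most $m$ pairs $i\le j$ have $\vartheta_{ij}\le\tau$. Lemma \ref{lm:bi}(ii) thus gives an admissible triple with $\dim\calV_\tau\le md+r_1rd$ and $\chi=20\sqrt m$. Because $\sqrt{mN}\le md+d_2d_3$, success follows from Theorem \ref{th:main}(ii) with $\delta/2$.

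Now let $n\le md^{1-\delta}$, and suppose that $\bG\in\partial(\bT)$ is supported on $\Omega$. Each mode-1 fiber of $\bG$ has length at most one, so by Lemmas \ref{lm:bi} and \ref{lm:rot},
$$
r^2=\langle\bG,\bW\rangle^2\le d_2d_3\,n\|\bW\|_{\max}^2\le C(\log d)^3nr/d_1 .
$$
This is impossible for large $d$ if $m\le rd^{\delta/2}$.

If $m>rd^{\delta/2}$, choose $m'=\lceil md^{-\delta/4}\rceil\le m-r$ pairs $i<j$ with $\vartheta_{ij}^2\le r/m$. Let $\calV$ be the sum of the corresponding spaces $\R^{d_1}\otimes B_{ij}$. Its dimension $m'd_1$ exceeds both $2n$ and $rd^{1+\delta/5}$. Lemmas \ref{lm:rot} and \ref{lm:interp}(i), with $\gamma=\delta/20$, give $\bY\in\calV$ such that $\bW+\bY$ vanishes on $\Omega$. Since $\bW\perp\calV$,
$$
\|\bY\|_{\HS}\le\|\bW+\bY\|_{\HS}\le\sqrt N\,d^\gamma\|\bW\|_{\max}\le d^{\delta/10}\sqrt r .
$$
By Lemma \ref{lm:bi}(i), $\|Q\bG\|_{\HS}^2\le m'r/m\le2rd^{-\delta/4}$. Therefore
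$$
r=\langle\bG,\bW\rangle=-\langle Q\bG,\bY\rangle\le\sqrt2\,r\,d^{\delta/10-\delta/8},
$$
which is again impossible for large $d$.\qed

\subsection{Proofs of the Corollaries}

\pf{Corollary \ref{co:sharp}}
In (i), Lemma \ref{lm:quat} gives $D(\bT)=r^2d-2r^3\ge r^2d/3$ and $\chi=\sqrt8\,r^{3/4}$. In (ii), the singular value decomposition of $M$ puts $\bT$ in the form (\ref{bi}) with all $\vartheta_{ij}=0$. Lemma \ref{lm:bi} with $\tau=1/2$ gives
$$
D(\bT)\ge d_1r(r-1)/2,\qquad\dim\calV_{1/2}\le d_1r(r+1)/2+rd,\qquad\chi=20\sqrt r .
$$
In both cases $N\le d^3$ and the assumption on $r$ make $\chi\sqrt N+\chi^2d+rd$ smaller than $r^2d$ by a fixed power of $d$, so Theorem \ref{th:main} applies.

In (iii), the sums of $R<r^2/3$ rank-one tensors form the image of a polynomial map in $3rR<r^3$ variables, which is a null set. Outside it, Lemma \ref{lm:atoms} gives $D(\bT)\ge r^2d/9$, and Theorem \ref{th:main}(i) applies.\qed

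\pf{Corollary \ref{co:mat}}
For (i), put $\tau=r^{-1/(k+1)}$ and $m_0=r/\tau^2=r^2\tau^{k-1}$. The unit sphere of $\R^k$ can be split into $C\tau^{1-k}$ sets of diameter at most $\tau$. By the Cauchy-Schwarz inequality, at least $m_0/(2C)$ pairs $i\le j$ have $\bu_i,\bu_j$ in a common set. Hence $m(\bT)$ is at least a constant multiple of $m_0$. For uniform $\bu_i$, the expected number of pairs with $\vartheta_{ij}\le\tau$ is at most $Cm_0$, so $m(\bT)\le m_0\log d$ with high probability. Now use Theorem \ref{th:bi} with $\delta/2$.

In (ii), $\calS(\bT)$ is the whole space, so $\partial(\bT)=\{\bT\}$ by Lemma \ref{lm:quat}. Almost surely no entry of $\bT$ is zero.

For (iii) we use Recht (2011, Theorem 1.1): an $n_1\times n_2$ matrix of rank $k$ whose singular subspaces have coherence at most $\mu$ is recovered with high probability from $C\mu^2k^2(n_1+n_2)\log^2(n_1+n_2)$ entries. Applying (\ref{sphere}) below to the singular vectors of $T^{(1)}$ gives $\mu\le C(\log d)^2$, which proves the first claim.

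For the second claim, let ${\cal P}$ be the projection on the tangent space of the rank $k$ matrices at $T^{(1)}$. The tensor $\bW$ of Lemma \ref{lm:bi} is the polar factor of both $T^{(2)}$ and $T^{(3)}$. Let $\bY=\bW_1+2\bW$, where $\bW_1$ is the polar factor of $T^{(1)}$. Then ${\cal P}Y^{(1)}=Y^{(1)}$, and $\|\bY\|_{\max}^2\le C(\log d)^3r/N$. Adding $\bDelta$ to $\bT$ raises the objective by at least $\langle\bY,\bDelta\rangle+\|{\cal P}^\perp\Delta^{(1)}\|_*$.

The golfing scheme in Section 4 of Recht (2011) applies to any fixed target in the range of ${\cal P}$. With $O(\log d)$ batches of $r(d_1+d_2d_3)\polylog(d)$ entries, it gives a matrix $G$ supported on $\Omega$ with $\|{\cal P}G-Y^{(1)}\|_{\HS}\le N^{-2}$ and $\|{\cal P}^\perp G\|\le1/2$. The same section gives $\|{\cal P}\Delta^{(1)}\|_{\HS}\le N\|{\cal P}^\perp\Delta^{(1)}\|_{\HS}$ when $\bDelta$ vanishes on $\Omega$. For such $\bDelta\ne0$ the increase is at least $(1/2-1/N)\|{\cal P}^\perp\Delta^{(1)}\|_*>0$.\qed

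\section{Concentration Inequalities for Rotated Tensors}\label{sec:rot}

This section proves Lemma \ref{lm:rot}. Let $\bx$ be uniform on the unit sphere of $\R^k$. For a fixed symmetric matrix $S$ and a fixed matrix $A$, with probability at least $1-d^{-10}$,
\begin{equation}\label{sphere}
|\bx^\top S\bx-\tr(S)/k|\le C\|S\|_{\HS}(\log d)/k,\qquad\|A\bx\|^2\le C\|A\|_{\HS}^2(\log d)/k .
\end{equation}
Indeed, let $S_0$ be the traceless part of $S$ and write $\bx=g/\|g\|$ with $g$ standard Gaussian. As $\bx$ and $\|g\|$ are independent, the moment bound for Gaussian quadratic forms gives
$$
\E|\bx^\top S_0\bx|^q\le k^{-q}\E|g^\top S_0g|^q\le(Cq\|S\|_{\HS}/k)^q .
$$
Markov's inequality with $q$ of order $\log d$ gives the first bound, and $S=A^\top A$ gives the second.

\vskip 12pt
\pf{Lemma \ref{lm:rot}}
We work in the coordinates of $\bT_0$. There, the basis tensor of an entry $\omega=(\omega_1,\omega_2,\omega_3)$ becomes $\bx_1\otimes\bx_2\otimes\bx_3$, where the $\bx_j=O_j^\top\boldsymbol e_{\omega_j}$ are independent and uniform. Three applications of the second bound in (\ref{sphere}), with a union bound, give the claim on $\|\bW\|_{\max}$.

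Let $Q_0$ be the projection on $\calV$ in these coordinates, and let $P_i$ be the projection on $\calL_i$, acting on mode $i$. Whenever $\{i,j,l\}=\{1,2,3\}$, the operator $(I-P_i)(I-P_l)$ annihilates $\calS(\bT_0)$, so that
\begin{equation}\label{dom}
Q_0\preceq P_i+P_l .
\end{equation}
By (\ref{sphere}) we may assume $\|P_i\bx_i\|^2\le Cr_i(\log d)/d_i$ for all modes and entries.

Consider $\tr\{Q_0(R_1\otimes R_2\otimes R_3)\}$. It equals $\theta$ when every $R_j=I/d_j$, and $Q(\omega,\omega)$ when every $R_j=\bx_j\bx_j^\top$. Make the three replacements one at a time, in any order. The replacement in mode $j$ changes the value from $\tr(S)/d_j$ to $\bx_j^\top S\bx_j$, where $S\succeq0$ is independent of $\bx_j$. By (\ref{dom}),
$$
\frac{\|S\|}{d_j}\le\frac{C\log d}{d_j}\Big(\frac{r_i}{d_i}+\frac{r_l}{d_l}\Big)\le\frac{Cr_*d\log d}{N}\le C\bar\theta d^{-\delta}\log d .
$$
If $\tr(S)/d_j\le2\bar\theta$, then $\|S\|_{\HS}^2\le\|S\|\tr(S)$ and (\ref{sphere}) bound the change by $C\bar\theta d^{-\delta/2}(\log d)^{3/2}$. By induction this bound holds at all three steps, and all intermediate values are at most $2\bar\theta$. This handles the diagonal of $Q$.

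If $\omega\ne\omega'$, choose $j$ with $\omega_j\ne\omega_j'$. Let $A$ map a vector in mode $j$ to its tensor product with $\bx_i$ and $\bx_l$, and define $A'$ from $\omega'$ in the same way. Then $Q(\omega,\omega')=\bx_j^\top A^\top Q_0A'\bx_j'$. By the previous paragraph,
$$
\|A^\top Q_0A'\|_{\HS}^2\le\|A^\top Q_0A\|\,\tr(A'^\top Q_0A')\le Cd_j^2\bar\theta^2d^{-\delta}\log d .
$$
Apply the second bound in (\ref{sphere}) to $\bx_j'$, and then to $\bx_j$, which is conditionally uniform on the sphere orthogonal to $\bx_j'$. This gives $|Q(\omega,\omega')|\le C\bar\theta d^{-\delta/2}(\log d)^{3/2}$. A union bound over $N^2\le d^6$ pairs finishes the proof.\qed

\section{Concentration Inequalities for Random Elimination}\label{sec:elim}

It remains to prove Lemma \ref{lm:interp}. The process below is a continuous time variant of the sequential sampler for determinantal processes (Hough et al., 2006). That the interpolant is a martingale parallels the unbiasedness of reverse iterative volume sampling (Derezi\'nski and Warmuth, 2018). Our task is to show that the process stays close to uniform sampling until near its end, and to bound the interpolant in spectral norm.

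\subsection{The elimination process}

Let $K$ be a symmetric $N\times N$ matrix with $0\preceq K\preceq I$. We define a Markov process $(A_t,K_t,\bG_t)$, where $A_0$ is the set of all entries, $K_0=K$ and $\bG_0=\bW$. Between jumps,
$$
\frac{dK_t}{dt}=K_t^2-K_t,\qquad\frac{d\bG_t}{dt}=K_t\bG_t .
$$
Each $\omega\in A_t$ is eliminated at rate $K_t(\omega,\omega)$. It then leaves $A_t$, and
$$
K_t\ \to\ K_t-\frac{K_t(\cdot,\omega)K_t(\omega,\cdot)}{K_t(\omega,\omega)},\qquad
\bG_t\ \to\ \bG_t-\frac{\bG_t(\omega)K_t(\cdot,\omega)}{K_t(\omega,\omega)} .
$$
To realize the process, take independent standard exponential variables $\xi_\omega$, and eliminate $\omega$ when $\int_0^tK_u(\omega,\omega)du$ reaches $\xi_\omega$.

The matrix $K_t$ is positive semidefinite and decreasing. The flow preserves its range. A jump at $\omega$ intersects the range with $\{\bX:\bX(\omega)=0\}$ and lowers its dimension by exactly one. Consequently:
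\begin{enumerate}
\item[(a)] $K_t$ and $\bG_t$ are supported on $A_t$, and $\bG_t-\bW$ lies in the range of $K$.
\item[(b)] No nonzero tensor supported outside $A_t$ is orthogonal to the range of $K$.
\end{enumerate}

Given $\ell_0\in(0,1)$, we compare the process with the functions
$$
\pi_t=1-\ell_0+\ell_0e^{-t},\qquad\ell_t=\ell_0e^{-t}/\pi_t,\qquad h_t=\ell_t(1-\ell_t).
$$
They satisfy $\pi'=-\ell\pi$, $\ell'=-h$ and $h'=(2\ell-1)h$.

\subsection{Entrywise bounds}

Fix $b\in(0,1)$ and $0<\gamma<c$. In the next two lemmas, $t_1$ is a deterministic time and
\begin{equation}\label{hyp}
\|K-\ell_0I\|_{\max}\le d^{-c}h_0,\qquad\ell_{t_1}\ge b\ell_0 .
\end{equation}
Let $\Omega_t=\{\omega:e^{-\xi_\omega}\le\pi_t\exp(d^{\gamma-c}\ell_0)\}$. Entries belong to $\Omega_t$ independently, with a common probability of at most $\pi_t\exp(d^{\gamma-c}\ell_0)$.

\begin{lemma}\label{lm:entry}
Under (\ref{hyp}), with high probability, for all $t\le t_1$ we have $A_t\subseteq\Omega_t$ and
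\begin{equation}\label{good}
K_t(\omega,\omega)\ge\ell_t/2,\qquad|\bG_t(\omega)|\le d^\gamma\|\bW\|_{\max}/\pi_t\qquad(\omega\in A_t).
\end{equation}
\end{lemma}

\pf{Lemma \ref{lm:entry}}
We suppress $t$. For $\alpha,\beta\in A$ and an extra column index $\star$, let
$$
\rho(\alpha,\beta)=\frac{K(\alpha,\beta)-\ell\,{\mathbb I}\{\alpha=\beta\}}{h},\qquad
\rho(\alpha,\star)=\frac{d^{-c}\pi\,\bG(\alpha)}{\|\bW\|_{\max}} .
$$
Fix an even integer $q\ge7/\gamma$, and put $\Phi=\sum_{\alpha\in A}\sum_{\beta\in A\cup\{\star\}}\rho(\alpha,\beta)^q$. Initially $\Phi\le2N^2d^{-cq}$. Let $t_*$ be the first time at which $\Phi\ge d^{(\gamma-c)q}$. Before $t_*$ all $|\rho|$ are at most $d^{\gamma-c}\le1/2$, and so (\ref{good}) holds. We now bound the drift of $\Phi$ before $t_*$.

Eliminating $\alpha$ or $\beta$ removes the nonnegative term $\rho(\alpha,\beta)^q$, so these jumps may be ignored. The flow, together with the jumps at $\omega\notin\{\alpha,\beta\}$, gives $K(\alpha,\beta)$ the drift
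$$
-K(\alpha,\beta)+\sum_{\omega\in\{\alpha,\beta\}}K(\alpha,\omega)K(\omega,\beta),
$$
and gives $\bG(\alpha)$ the drift $K(\alpha,\alpha)\bG(\alpha)$. By the equations for $\pi,\ell,h$, the corresponding drift of $\rho(\alpha,\beta)$ is
$$
h\,\rho(\alpha,\beta)\sum_{\omega\in\{\alpha,\beta\}\setminus\{\star\}}\rho(\omega,\omega),
$$
also when $\beta=\alpha$ or $\beta=\star$. In absolute value it is at most $(1-\ell)|\rho(\alpha,\beta)|$.

A jump at $\omega\notin\{\alpha,\beta\}$ changes $\rho(\alpha,\beta)$ by $-a_{\alpha\omega}\rho(\omega,\beta)$, where $a_{\alpha\omega}=K(\alpha,\omega)/K(\omega,\omega)\in[-1,1]$. Since $K^2\preceq K$,
$$
\sum_{\omega\ne\alpha}K(\alpha,\omega)^2\le K(\alpha,\alpha)\{1-K(\alpha,\alpha)\}\le9h/4 .
$$
Thus the array $K(\omega,\omega)a_{\alpha\omega}^2\le2K(\alpha,\omega)^2/\ell$, indexed by $\alpha\ne\omega$, has all row and column sums at most $5(1-\ell)$. For $|a|\le1$ the binomial theorem gives
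$$
(x-ay)^q\le x^q-qx^{q-1}ay+C_qa^2(x^q+y^q).
$$
The linear term is already included in the drift of $\rho$. The drift of $\Phi$ is therefore at most
$$
q(1-\ell)\Phi+C_q\sum_{\alpha,\beta}\sum_{\omega\notin\{\alpha,\beta\}}K(\omega,\omega)a_{\alpha\omega}^2\big\{\rho(\alpha,\beta)^q+\rho(\omega,\beta)^q\big\}\le C(1-\ell)\Phi,
$$
with $C=q+10C_q$. As $(\log\ell)'=-(1-\ell)$, the process $(\ell_t/\ell_0)^C\Phi_t$, stopped at $t_*$, is a nonnegative supermartingale. Hence
$$
\P\{t_*\le t_1\}\le2N^2b^{-C}d^{-\gamma q}\to0 .
$$

Finally, if $t<t_*$ and $\omega\in A_t$, then
$$
\xi_\omega\ge\int_0^tK_u(\omega,\omega)du\ge\int_0^t(\ell_u-d^{\gamma-c}h_u)du\ge-\log\pi_t-d^{\gamma-c}\ell_0,
$$
which says that $\omega\in\Omega_t$.\qed

\subsection{Spectral norm bounds}

As in Yuan and Zhang (2016), we split vectors into level sets and use the largest number of entries on a fiber.

\begin{lemma}\label{lm:spec}
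Assume (\ref{hyp}), $\ell_0\ge b$ and $\pi_{t_1}\ge1/N$. With high probability,
$$
\|\bG_{t_1}-\bW\|\le d^{2\gamma}\|\bW\|_{\max}\big(1/\pi_{t_1}+\sqrt{d/\pi_{t_1}}\big).
$$
\end{lemma}

\pf{Lemma \ref{lm:spec}}
Stop the process at $t_*$, which with high probability changes nothing up to time $t_1$. Since $e^{-t_1}\ge b\pi_{t_1}\ge b/N$, we can split $[0,t_1]$ into $O(\log d)$ intervals $[t,t']$ of length at most one. On such an interval $\pi_u\ge\pi_t/e$ and $\ell_u\ge b^2$, so before $t_*$ the bounds (\ref{good}) give
$$
\bG_u(\omega)^2/K_u(\omega,\omega)\le H^2,\qquad H:=Cd^\gamma\|\bW\|_{\max}/\pi_t .
$$

Fix a tensor $\bX$, and let $M_u=\langle\bG_u-\bG_t,\bX\rangle$ and $V_u=\langle\bX,K_u\bX\rangle$. Eliminating $\omega$ changes $M$ by
$$
J_\omega=-\bG_u(\omega)(K_u\bX)(\omega)/K_u(\omega,\omega),
$$
and the flow compensates these jumps exactly. The same elimination lowers $V$ by $(K_u\bX)(\omega)^2/K_u(\omega,\omega)\ge J_\omega^2/H^2$. As $V$ is nonnegative and decreasing, the sum $[M]$ of the squared jumps is at most $H^2V_t$. Its compensator $\langle M\rangle$ is also at most $H^2V_t$, because
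$$
\sum_\omega K_u(\omega,\omega)J_\omega^2\le H^2\|K_u\bX\|_{\HS}^2\le H^2V_t .
$$
The inequality $e^{z-z^2/2}\le1+z+z^2/2$ shows, as in Bercu and Touati (2008), that $\exp\{\lambda M-\lambda^2([M]+\langle M\rangle)/2\}$ is a supermartingale. Conditionally on the process up to time $t$, it follows that
\begin{equation}\label{tail}
\P\big\{M_{t'}>2H\sqrt{V_tx}\big\}\le e^{-x},\qquad x>0 .
\end{equation}

Now let $\bX=\bx_1\otimes\bx_2\otimes\bx_3$, where $\bx_j\in\{0,\pm1\}^{d_j}$ has $k_j\ge1$ nonzero entries, and let $k=\max_jk_j$. Let $\nu_t$ be the largest number of points of $A_t$ on a fiber. By (a) and $K_t\preceq I$,
$$
V_t\le|A_t\cap{\rm supp}(\bX)|\le\nu_tk_1k_2k_3/k .
$$
There are at most $(3d)^{3k}$ such tensors for each $k$. Take $x=5k\log(3d)$ in (\ref{tail}). With probability at least $1-d^{-2}$, all of them satisfy
$$
\langle\bG_{t'}-\bG_t,\bX\rangle\le CH\sqrt{\nu_tk_1k_2k_3\log d}.
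$$
Any unit vector can be written coordinatewise as $\bx=\int_0^1{\rm sgn}(\bx){\mathbb I}\{|\bx|>a\}da$. The integrand has at most $\min(d,a^{-2})$ nonzero entries, and $\int_0^1\min(\sqrt d,1/a)da\le1+\log d$. By trilinearity,
$$
\|\bG_{t'}-\bG_t\|\le CH\sqrt{\nu_t}\,(\log d)^{7/2}.
$$
Since $A_t\subseteq\Omega_t$, the Chernoff bound gives $\nu_t\le C(d\pi_t+\log d)$ at all the division points, with high probability. Summing over the intervals and using $\pi_t\ge\pi_{t_1}$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lm:interp}}

We apply Lemmas \ref{lm:entry} and \ref{lm:spec} with $b=\epsilon/4$, and with $c/2$ and $\min(c,\gamma)/3$ in place of $c$ and $\gamma$.

For (i), take
$$
K=(1-b)Q,\qquad\ell_0=(1-b)\theta,\qquad t_1=\log(1/b).
$$
Then $1-\ell_0\ge b$ and $\ell_{t_1}\ge b\ell_0$, so (\ref{hyp}) holds for large $d$. Also $\pi_{t_1}\ge b$ and $1-\pi_{t_1}=(1-b)^2\theta\ge(1-\epsilon/2)\theta$. Each entry thus lies outside $\Omega_{t_1}$ with probability at least $(1-\epsilon/2-o(1))\theta$. Since $\theta N\ge d$, with high probability at least $n$ entries do so.

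Realize the uniform sample $\Omega$ as the $n$ entries with the smallest $\xi_\omega$. With high probability it is then disjoint from $\Omega_{t_1}$, and hence from $A_{t_1}$. The range of $K$ is $\calV$, so (a), (b) and (\ref{good}) give both claims, with $\bY=\bG_{t_1}-\bW$.

For (ii), put $\theta'=p/(1+\epsilon)\ge\theta$, and take
$$
K=\frac{1-\theta'}{1-\theta}(I-Q),\qquad\ell_0=1-\theta'\ge\epsilon/2 .
$$
Define $t_1$ by $\pi_{t_1}=(1+\epsilon/2)\theta'$, which lies in $[p/2,p)$. Then $\ell_{t_1}=1-\theta'/\pi_{t_1}\ge\epsilon/3$, and (\ref{hyp}) holds for large $d$. The expected size of $\Omega_{t_1}$ is at most $n(1+\epsilon/2+o(1))/(1+\epsilon)$, so $|\Omega_{t_1}|\le n$ with high probability.

This time realize $\Omega$ as the $n$ entries with the largest $\xi_\omega$. With high probability $A_{t_1}\subseteq\Omega_{t_1}\subseteq\Omega$. The range of $K$ is $\calV^\perp$, so by (b) no nonzero element of $\calV$ vanishes on $\Omega$. By (a) and Lemma \ref{lm:spec}, the tensor $\bZ=\bG_{t_1}-\bW$ has the remaining properties.\qed

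\section{Discussions}\label{sec:disc}

We have shown that the second term of (\ref{yz}) reflects linear equations that every certificate must satisfy. When there are enough of them, their number is the threshold. They come from the rank-one decompositions that attain the nuclear norm, and these can be far richer than the Tucker structure suggests. Together with the results of Yuan and Zhang (2016) for small ranks, this shows that neither the tensor nuclear norm nor matricization is uniformly better.

Our results have three limitations. First, the theorems assume a random orientation. Their proofs apply to deterministic tensors that satisfy the conclusions of Lemma \ref{lm:rot}, but these conditions are stronger than the usual incoherence.

Second, (\ref{err}) requires $\chi^2d$ to be polynomially smaller than $n$, which we cannot ensure for a generic $r\times r\times r$ core. For such cores we obtain the lower bound of Corollary \ref{co:sharp}(iii), and the exact threshold remains open.

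Third, Theorem \ref{th:bi} determines the sample size only up to a factor $d^{o(1)}$, and only when $md$ dominates $r_1rd+d_2d_3$. Finding the constant would require the inequalities of Lemma \ref{lm:bi}(i) to be used individually, whereas our certificate turns the tightest of them into equations.

\section*{References}
\small
\begin{list}{}{\leftmargin 1.5em\itemindent -1.5em\itemsep 0pt}
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. {\it Ann. Appl. Probab.} {\bf 18}.
\item Cand\`es, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. {\it Found. Comput. Math.} {\bf 9}.
\item Derezi\'nski, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. {\it J. Mach. Learn. Res.} {\bf 19}.
\item Derksen, H. (2016). On the nuclear norm and the singular value decomposition of tensors. {\it Found. Comput. Math.} {\bf 16}.
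\item Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. {\it Math. Comp.} {\bf 87}.
\item Gandy, S., Recht, B. and Yamada, I. (2011). Tensor completion and low-$n$-rank tensor recovery via convex optimization. {\it Inverse Problems} {\bf 27}.
\item Guan, J., Jiang, B. and Li, Z. (2025). On decomposability and subdifferential of the tensor nuclear norm. arXiv:2510.04647.
\item Hough, J. B., Krishnapur, M., Peres, Y. and Vir\'ag, B. (2006). Determinantal processes and independence. {\it Probab. Surv.} {\bf 3}.
\item Kivva, B. and Potechin, A. (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
\item Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. arXiv:2301.09543.
\item Lucca, K. and Pesenti, L. (2026). Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308.
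\item Potechin, A. and Steurer, D. (2017). Exact tensor completion with sum-of-squares. arXiv:1702.06237.
\item Recht, B. (2011). A simpler approach to matrix completion. {\it J. Mach. Learn. Res.} {\bf 12}. Numbering as in arXiv:0910.0651.
\item Tropp, J. A. (2008). On the conditioning of random subdictionaries. {\it Appl. Comput. Harmon. Anal.} {\bf 25}.
\item Yuan, M. and Zhang, C.-H. (2016). On tensor completion via nuclear norm minimization. {\it Found. Comput. Math.} {\bf 16}. Numbering as in the arXiv version of May 2014.
\item Yuan, M. and Zhang, C.-H. (2017). Incoherent tensor norms and their applications in higher order tensor completion. {\it IEEE Trans. Inform. Theory} {\bf 63}.
\item Zhou, Z. and Zhu, Y. (2026). Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.
\end{list}

\end{document}
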